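\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bn}{\boldsymbol{\nu}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Service Rate Regions with Linear Storage:\\ Codes for Skewed Demands and the Zipf Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many servers are needed to store $k$ objects so that a skewed demand can be served, whichever objects turn out to be popular? We show that a linear number suffices if the demand has a bounded $p$-th moment for some $p>1$, and that a bounded first moment is not enough. For every $\epsilon>0$, there are binary linear codes on at most $(1+\epsilon)k$ unit-capacity servers whose service rate region contains, for each $p>1$, all demands with $\frac1k\sum_i\lambda_i^p\le\rho^p$. Here $\rho>0$ depends only on $\epsilon$ and $p$. Integer demands in this set are served by disjoint recovery sets, and under a related budget on the active requests the sets can be assigned online. Conversely, every code, linear or not, obeys an entropy-type outer bound that rules out $p=1$. For Zipf demands of total rate $\Lambda$ and arbitrary ranking, these results give a threshold at exponent one. For a fixed exponent below one, $(2+\epsilon)\Lambda+O(k)$ servers suffice. For exponents at least one, $O(k)$ servers support only $\Lambda=O(k/\log k)$. The codes are obtained by the probabilistic method, and the constants are far from practical.
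\end{abstract}

\section{Introduction}

A storage system has to be laid out before anyone knows which of its objects will be popular. Aktaş, Joshi, Kadhe, Kazemi and Soljanin \cite{SRR} proposed to judge a layout by its \emph{service rate region}. This is the set of request rates $(\lambda_1,\dots,\lambda_k)$ for $k$ objects that $n$ servers of limited capacity can sustain. They showed on small systems that coding absorbs skews that replication cannot. They asked how to cover a given family of demands with the fewest servers, and named Zipf demands as an open case.

In this work, we ask whether the advantage of coding survives as the system grows. The natural target is $O(k)$ servers carrying a total demand of order $k$, so that both the code rate and the throughput per server stay bounded away from zero. Replication meets this target only if all the $\lambda_i$ are bounded. We show that coding meets it for demands that are almost as skewed as a bounded average allows.

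\vspace{0.1cm}\noindent\textbf{Motivating Example.} Suppose the $j$-th most popular object is requested at rate $L\sqrt{k/j}$, where $L>0$ is a constant and the ranking is unknown. The total demand is about $2Lk$. Replication must prepare every object for the top position, which takes about $Lk^{3/2}$ servers. A systematic MDS code satisfies $\sum_i(\lambda_i-1)^+\le n/k$ \cite[Thm.~1]{SRR}, so it needs order $k^2$ servers. The Simplex code has $2^k-1$. Any code that serves \emph{all} demands of total $2Lk$ needs a superlinear number of servers, by the argument of Katz and Trevisan \cite{KT}.

In this example, however, the objects with rate above $T$ carry a total demand of only $O(k/T)$. We could afford $T^{o(1)}$ reads for each of their requests, at all scales $T$ together. Three obstacles stand in the way. The objects at each scale are unknown, the redundancy spent on the different scales must have a small sum, and all scales compete for the same systematic servers. Our construction deals with all three.

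\vspace{0.1cm}\noindent\textbf{Related Previous Work.} Much of the work following \cite{SRR} analyzes the region of a given code; see, e.g., \cite{polytope,LySoljanin,oval}. Covering a prescribed region with few servers is studied in \cite{KKSS,KRS}, with an exact solution for binary codes and $k=2$ in \cite{KKSS}. Lember and Riet \cite{LR} obtain throughput $1/2$ per server from random codes when $k$ is fixed and $n$ grows. Aktaş and Soljanin \cite{AS} study independent random demands under replication, where the replication factor has to grow with the system. Zipf exponents below and above one also behave differently in the caching model of \cite{RMK}. The exponents measured for web traffic in \cite{Breslau} lie below one.

The closest results concern batch codes \cite{IKOS}, which serve every multiset of $t$ requests by disjoint recovery sets. Ishai et al.\ \cite{IKOS} built them from expanders, from smooth codes, and by composition. High-rate batch codes have been obtained from graphs without short cycles \cite{DGRS} and from multiplicity codes \cite{KSY,AY}. Asynchronous versions are studied in \cite{RST,DHRST}. At constant rate, the best batch size we know of is $k\exp(-O(\sqrt{\log k\log\log k}))$, which follows from the locally correctable codes of \cite{KMRS}. By \cite{KT}, the batch size at constant rate is always $o(k)$. Thus the batch property can only guarantee a vanishing throughput per server, even in the example above.

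We borrow several tools. Our inner codes are the multiplicity codes of \cite{KSY}, in a parameter range like that of \cite{KMRS}. Placing inner codes along an expander follows \cite{IKOS}. Reserving resources for endangered users in advance is an idea from nonblocking networks \cite{FFP,ALM}. Our converse refines the sampling argument of \cite{KT}. The new element is a cascade of layers, each of which turns requests of high multiplicity into requests of much lower multiplicity. As a result, the cost of a request depends on the demand for its own object and not on $k$.

\vspace{0.1cm}\noindent\textbf{Goals and Organization of this paper.} Our goal is to determine how much skew a linear number of servers can absorb. Sections~\ref{sec:model} and~\ref{sec:problems} give the model and describe the results, and Section~\ref{sec:schemes} presents the component codes. Section~\ref{sec:ach} constructs codes of rate close to one that serve every integer demand whose average of $\lambda_i\varphi(\lambda_i)$ is below a constant, where $\varphi(x)=x^{o(1)}$. Section~\ref{sec:conv} shows that $\varphi$ must grow at least logarithmically. Section~\ref{sec:apps} derives the Zipf threshold and treats the coverage and service cost questions of \cite{SRR}. Section~\ref{sec:open} lists what remains open.

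\vspace{0.1cm}\noindent\textbf{How to read this paper.} Sections~\ref{sec:ach} and~\ref{sec:conv} are independent of each other. A reader interested mainly in performance can take their statements for granted and go to Section~\ref{sec:apps}.

\section{Distributed Service Model}\label{sec:model}

\subsection{Data Storage Model}
The objects $x_1,\dots,x_k$ belong to a finite alphabet $\Sigma$ with $|\Sigma|\ge2$. A \emph{code} is an injective map $\Sigma^k\to\Sigma^n$, and server $v$ stores its $v$-th coordinate. A set $R$ of servers is a \emph{recovery set} for object $i$ if the contents of $R$ determine $x_i$. We do not require $R$ to be minimal, which makes no difference to the regions below.

Our converses hold for all codes. Our constructions are \emph{binary linear}: the objects are bit strings of any common length, and each server stores the XOR of some objects. In a systematic code, $k$ servers store the objects themselves and the others are called parity servers.

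\subsection{Data Access Model}
Every server has capacity one.

\subsubsection{Static Demands}
A \emph{valid allocation} for a demand $\bl\in\mathbb R_{\ge0}^k$ assigns a rate $\lambda_{i,R}\ge0$ to each recovery set $R$ of each object $i$, so that
\[
\sum_R\lambda_{i,R}=\lambda_i\quad\text{for all }i,\qquad
\sum_i\sum_{R\ni v}\lambda_{i,R}\le1\quad\text{for all }v.
\]
The \emph{service rate region} consists of the demands that have a valid allocation. The \emph{integral} region requires the $\lambda_{i,R}$ to be integers. The \emph{service cost} of an allocation is $\sum_{i,R}|R|\lambda_{i,R}/\sum_i\lambda_i$. The \emph{coverage} of a code is the probability that a random demand lies in its region. These notions are from \cite{SRR}.

The service rate region is convex and closed under decreasing coordinates. If two codes are stored on separate servers, the combined region contains the sum of their regions.

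\subsubsection{Asynchronous Requests}
In the dynamic model, requests arrive and depart one at a time in an arbitrary order. A request is \emph{active} between its arrival and its departure. An online policy \emph{serves} the sequence if it gives each arriving request a recovery set disjoint from those of the active requests. A request keeps its set until it departs.

\begin{definition}
The \underline{index} of a request is the least positive integer that, at its arrival, is not the index of an active request for the same object.
\end{definition}

If $\lambda_i$ requests for object $i$ arrive and none departs, their indices are $1,\dots,\lambda_i$.

\section{Linear Storage: Two Problems of Interest}\label{sec:problems}

We write $\|\bl\|_p=(\frac1k\sum_i\lambda_i^p)^{1/p}$, $\ln^+x=\ln\max(1,x)$, and
\[
\varphi(x)=\exp\Big(a\sqrt{\ln(x+3)\,\ln\ln(x+3)}\Big),\qquad x\ge0.
\]
The absolute constant $a>0$ is fixed in \eqref{eq:a} below. The function $\varphi$ is increasing and at least $1$. For every $\delta>0$ it satisfies $\varphi(x)\le C_\delta x^\delta$ on $x\ge1$.

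\subsection{Finding the Largest Regions at Constant Rate}
The first problem is to find out which demands a code with $n=O(k)$ can serve. We show that a code of rate close to one serves every integer demand with
\[
\sum_i\lambda_i\varphi(\lambda_i)\le ck,
\]
where $c>0$ depends only on the rate. In the other direction, every code has a set $I$ of at least $k/3$ objects such that all demands in its region satisfy
\[
\sum_{i\in I}\lambda_i\ln^+(\lambda_i/2)\le n\ln(2n/k).
\]
Both conditions charge $\lambda_i^{1+o(1)}$ for a hot object. They therefore settle the problem in terms of moments: a ball $\|\bl\|_p\le\rho$ of constant radius can be covered with $O(k)$ servers if and only if $p>1$.

\subsection{Minimizing the Number of Servers for Typical Demands}
The second problem is to find the number of servers needed for the demand models used in performance analysis. Table~\ref{tab} lists our answers.

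\begin{table}[h]
\centering\small
\caption{Summary of results. Constants may depend on $\epsilon$, $p$, $s$ and the law of $X$, but not on $k$ or $\Lambda$.}\label{tab}
\begin{tabular}{l|l|l}
Demands & Servers & Result\\\hline
All $\|\bl\|_p\le\rho$, with $p>1$ and $\rho$ small & $(1+\epsilon)k$ suffice & Corollary~\ref{cor:ball}\\
All $\|\bl\|_1\le\rho$, with any $\rho>0$ & $O(k)$ do not suffice & Theorem~\ref{thm:conv}\\\hline
Zipf, $s<1$, total $\Lambda$, all rankings & $(2+\epsilon)\Lambda+O(k)$ suffice & Theorem~\ref{thm:zipf}\\
Zipf, $s\ge1$, total $\Theta(k)$, all rankings & $O(k)$ do not suffice & Theorem~\ref{thm:zipf}\\\hline
I.i.d.\ copies of $X$, $\E[X\varphi(X)]<\infty$ & $O(k)$ can give coverage $\to1$ & Theorem~\ref{thm:cover}\\
I.i.d.\ copies of $X$, $\E[X\ln^+X]=\infty$ & $O(k)$ always give coverage $\to0$ & Theorem~\ref{thm:cover}\\\hline
Poisson, $\|\bl\|_p\le\rho$, $p>1$, $\rho$ small & $(1+\epsilon)k$ can give blocking $\to0$ & Theorem~\ref{thm:block}
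\end{tabular}
\end{table}

\section{Storage Schemes Used in this Paper}\label{sec:schemes}

\subsection{Simplex Codes}
The binary Simplex code stores all $2^b-1$ nonzero combinations of $b$ symbols. It serves every demand of total rate at most $2^{b-1}$ \cite[Thm.~3]{SRR}.

\subsection{Multiplicity Codes}
For $m\ge9$, let $q_m$ be the least power of two with $q_m\ge m^{6m}$. The next lemma is the construction of \cite{KSY} with the parameters we need.

\begin{lemma}\label{lem:mult}
Let $m\ge9$ and $q=q_m$. There is a systematic binary linear code of dimension $b_m$ and length $N\le q^{m+2}$, with $N-b_m\le2b_m/m^4$, in which every coordinate has $q^{m-3}$ pairwise disjoint recovery sets of size at most $q^4$.
\end{lemma}

\begin{proof}
Put $h=m^6$, so that $h^m\le q$. The messages are the polynomials $f\in\F_q[z_1,\dots,z_m]$ of total degree less than $h(q-1)$. For each point $w\in\F_q^m$, store in binary the coefficients of $f(w+z)$ of total degree less than $h$. This takes $\binom{h+m-1}{m}\log_2q\le q^2$ bits per point, so $N\le q^{m+2}$.

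The vanishing multiplicities of a nonzero polynomial of degree $d$, summed over $\F_q^m$, are at most $dq^{m-1}$ \cite{DKSS}. Since $d<hq$, the encoding is injective. Its rate is
\[
\prod_{i=0}^{m-1}\frac{h(q-1)+i}{q(h+i)}\ \ge\ 1-\frac mq-\frac{m^2}{2h}\ \ge\ 1-m^{-4}.
\]
This gives the bound on $N-b_m$. Choosing an information set makes the code systematic.

Fix $w$ and a direction $y=(1,y_2,\dots,y_m)$, and let $g(\tau)=f(w+\tau y)$. The data at $w+\tau_0y$ determine $g$ modulo $(\tau-\tau_0)^h$. As $\deg g<h(q-1)$, the $q-1$ points with $\tau_0\ne0$ determine $g$. The coefficient of $\tau^e$ in $g$ is $f_e(y)$, where $f_e$ is the homogeneous part of $f(w+z)$ of degree $e$. For $e<h$, the form $f_e$ is determined by its values on any grid $\{1\}\times S_2\times\dots\times S_m$ with all $|S_j|=h$. Hence the punctured lines through $w$ with directions in such a grid recover all data at $w$. They hold at most $h^{m-1}q\cdot q^2\le q^4$ bits.

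Disjoint grids give disjoint recovery sets. The number of disjoint grids we can choose is $\lfloor q/h\rfloor^{m-1}\ge q^{m-1}/(2h)^{m}\ge q^{m-3}$.
\end{proof}

\section{Large Service Rate Regions Using Layered Codes}\label{sec:ach}

The code consists of a \emph{base} and a sequence of \emph{layers}. The base serves requests of bounded multiplicity, and it is the only part that reads systematic servers. A layer answers a request by reading its own parity servers and issuing new requests of lower multiplicity. Both rely on the same online assignment rule.

\subsection{Online Assignment in Sparse Systems}
Consider a finite set of \emph{clients}. Each client has $D$ \emph{options}, and each option is a set of resources. For a client $x$ and a set $U$ of clients, let $d_U(x)$ be the number of options of $x$ that intersect some option of a client in $U\setminus\{x\}$. This number is nondecreasing in $U$.

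\begin{definition}
For an integer $t\ge1$, the system is \underline{$t$-sparse} if $\sum_{x\in U}d_U(x)\le D|U|/4$ whenever $|U|\le2t+1$.
\end{definition}

\begin{lemma}\label{lem:online}
Suppose the clients of a $t$-sparse system become active and inactive in any order, with at most $t$ active at a time. A deterministic online rule can give each arriving client one of its options, to be kept until it leaves, so that the options of the active clients are pairwise disjoint.
\end{lemma}

\begin{proof}
We maintain a set $U$ of at most $2t$ clients that includes all active ones. The members of $U$ hold pairwise disjoint options, and
\begin{itemize}
\item[(a)] $d_U(y)<D/2$ for every $y\notin U$;
\item[(b)] $d_U(y)\ge D/2$ for every inactive $y\in U$.
\end{itemize}
Initially $U=\emptyset$. Observe that a set of size at most $2t+1$ satisfying (b) has size at most $2t$. Indeed, by sparsity at most half of its members are inactive.

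An arriving client in $U$ uses the option it holds. If a client $x\notin U$ arrives, set $V=U\cup\{x\}$. While some $y\notin V$ has $d_V(y)\ge D/2$, add it to $V$. Every step preserves (b), so $|V|\le2t$ throughout by the observation. The final $V$ also satisfies (a).

By sparsity, every nonempty $W\subseteq V\setminus U$ has a member $w$ with $d_W(w)\le D/4$. Removing such members one by one and reversing the order, we list $V\setminus U$ as $w_1,w_2,\dots$ with $d_{\{w_1,\dots,w_j\}}(w_j)\le D/4$. By (a) for the old set $U$, fewer than $D/2+D/4$ options of $w_j$ intersect an option of a client in $U\cup\{w_1,\dots,w_{j-1}\}$. Give $w_j$ one of its other options, and replace $U$ by $V$.

After a departure, repeatedly delete from $U$ any inactive $y$ with $d_U(y)<D/2$. This restores (b) and preserves (a). No active client ever changes its option.
\end{proof}

We obtain sparse systems from random partitions, using the following form of the Chernoff bound. If each of at most $z$ trials succeeds with conditional probability at most $\beta$ given the past, then for every $y>0$,
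\begin{equation}\label{eq:chernoff}
\Pr[\text{at least $y$ successes}]\le(ez\beta/y)^y.
\end{equation}
To form a \emph{random partition} of the objects into groups of size $b\le k$, we add fewer than $b$ dummy objects of value zero and split the resulting set uniformly at random. There are at most $2k/b$ groups. Dummy objects are never stored or read.

\subsection{The Base: Bounded Multiplicities}

\begin{lemma}\label{lem:base}
For every integer $M\ge1$ and $\epsilon\in(0,1]$, there are $\ell$ and $c\in(0,1)$ with the following property. For every $k$, some systematic binary linear code with at most $\epsilon k/2$ parity servers has an online policy that serves every sequence with at most $M$ active requests per object and at most $ck$ in total. The recovery sets have size at most $\ell$.
\end{lemma}

\begin{proof}
Let $\ell=\lceil64M/\epsilon\rceil$ and $c=1/(300M(16\ell)^4)$. If $ck<1$, there are no requests and uncoded storage suffices. Otherwise put $t=\lfloor ck\rfloor$.

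For each label $j\in\{1,\dots,M\}$, take $16$ random partitions into groups of size $\ell$, all independent. Store the XOR of every group of every partition on its own parity server. This uses at most $32Mk/\ell\le\epsilon k/2$ servers.

The clients are the pairs $(i,j)$ of an object and a label. Client $(i,j)$ has one option for each of the $D=16$ partitions with label $j$. If $G$ is the group of $i$ in that partition, the option consists of the parity server of $G$ and the systematic servers of $G\setminus\{i\}$. It is a recovery set for $i$, and we call $i$ its \emph{root}. An arriving request for $i$ takes a label that no active request for $i$ holds. By Lemma~\ref{lem:online}, it remains to show that the system is $t$-sparse with positive probability.

Fix a set $U$ of $u\le2t+1\le3ck$ clients. Let $Z_0$ be the set of their objects, and start with $Z=Z_0$. Go through their $16u$ options in a fixed order. If the group of the current option is already known, skip the option. Otherwise reveal the $\ell-1$ non-root members of its group one at a time, adding each to $Z$. A \emph{collision} occurs when a revealed member is already in $Z$. Both $|Z|$ and the number of reveals are at most $z=16\ell u\le k/2$. Each revealed member is uniform among at least $k-z$ elements, so it collides with conditional probability at most $2z/k$.

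At a collision on an element $y$, mark the current option and at most one more, as follows.
\begin{itemize}
\item If $y\in Z_0$, mark the option of $U$ with root $y$ in the current partition, if there is one. There is at most one, because the partition determines the label.
\item If $y\notin Z_0$, mark the option in which $y$ was first revealed.
\end{itemize}
Every skipped option is marked, since its root was revealed earlier in the same partition.

Now consider an unmarked option. The non-root members of its group lie outside $Z_0$ and are revealed exactly once. They therefore lie in no other revealed group. Any option of $U$ that intersects this one must thus come from the same group of the same partition. That group has only one member in $Z_0$, so the two options coincide. It follows that $\sum_{x\in U}d_U(x)$ is at most twice the number of collisions.

Sparsity can therefore fail for $U$ only if there are more than $2u$ collisions. By \eqref{eq:chernoff} and a union bound, it fails for some $U$ with probability at most
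\[
\sum_{1\le u\le3ck}\Big(\frac{eMk}{u}\Big)^u\Big(\frac{e(16\ell)^2u}{k}\Big)^{2u}
\le\sum_{u\ge1}\Big(\frac{e^3}{100}\Big)^u<1.\qedhere
\]
\end{proof}

\subsection{The Layers: Reducing Multiplicities}
For $m\ge9$, put
\[
T_m=q_m^{m-8},\qquad D_m=\lceil8\log_2(800b_m)\rceil=O(m^2\log m).
\]

\begin{lemma}[Layer $m$]\label{lem:layer}
Let $m\ge9$ and $k\ge q_m^{m+3}$. There are at most $4D_mk/m^4$ binary parity servers and an online rule with the following property. Suppose that at all times at most $T_m$ requests per object, and at most $k/q_m^{11}$ in total, are active. Then each request is given at most $q_m^4$ \emph{items}, which together determine its object and are kept until it departs. An item is either one of the parity servers or a \emph{forwarded request} for some object. No parity server is held by two active requests, and at most $D_m$ forwarded requests per object are active.
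\end{lemma}

\begin{proof}
We drop the subscript $m$ and put $t=\lceil k/q^{m+3}\rceil$. Then $Tt\ge k/q^{11}$ and $2t+1\le6k/q^{m+3}\le k/(100b)$.

Take $D$ independent random partitions into groups of size $b$. Regard the objects as clients and each group of each partition as a single resource. The options of an object are its $D$ groups. We first show that this system is $t$-sparse with positive probability.

Fix a set $U$ of $u\le k/(100b)$ objects. In each partition, place its members one at a time into uniformly random free positions. A member lands in a group that already meets $U$ with conditional probability at most $2ub/k$. The sum $\sum_{x\in U}d_U(x)$ is at most twice the number of such events. Let $\xi=16eub/k$, which is at most $1/2$. By \eqref{eq:chernoff}, the probability that some $U$ of size $u$ has at least $Du/8$ such events is at most
\[
(ek/u)^u\,\xi^{Du/8}=\big(16e^2b\,\xi^{D/8-1}\big)^u\le\big(32e^2b\,2^{-D/8}\big)^u\le0.3^u.
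\]
The sum over $u\ge1$ is less than one, so we can fix partitions that are $t$-sparse.

Encode every group with the code of Lemma~\ref{lem:mult} and store only the parity coordinates. This takes at most $D\cdot(2k/b)\cdot(2b/m^4)$ servers.

Give each arriving request one of $2T$ colors. The color must have fewer than $t$ active requests, and none for the same object. Each condition excludes at most $T-1$ colors, so a color is available. Run Lemma~\ref{lem:online} separately for each color to send the request to a group that contains its object. Every group then has at most $2T$ active requests.

Within its group, the request takes one of the $q^{m-3}$ disjoint recovery sets of its object, avoiding the coordinates held by the other active requests there. This is possible because they hold fewer than $2Tq^4\le q^{m-3}$ coordinates. The parity coordinates of the chosen set are read directly. Each non-dummy information coordinate becomes a forwarded request for the corresponding object. Every coordinate of every group is held at most once, and every object lies in $D$ groups. This proves the last two claims.
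\end{proof}

\subsection{The Service Rate Region of the Layered Code}
We now fix the constant $a$ in $\varphi$ so that, for all $m\ge10$,
\begin{equation}\label{eq:a}
\varphi(T_{m-1}/4)\ \ge\ 4q_m^{m+3}/T_{m-1}\ \ge\ q_m^{11}.
\end{equation}
The second inequality holds because $T_{m-1}\le T_m$. For the first, note that $\ln q_m=6m\ln m+O(1)$. Hence $\ln q_m^{m+3}$ and $\ln T_{m-1}$ both equal $6m^2\ln m+O(m\ln m)$. The logarithm of the middle term is thus $O(m\ln m)$, while $\ln\varphi(T_{m-1}/4)=a\cdot\Theta(m\ln m)$. So a large absolute constant $a$ works.

\begin{theorem}\label{thm:main}
For every $\epsilon>0$ there are $c>0$ and $\ell$ such that, for every $k$, there is a systematic binary linear code with $n\le(1+\epsilon)k$ and the following property. A deterministic online policy serves every request sequence that satisfies, at all times,
\begin{equation}\label{eq:budget}
\sum_{\text{active requests }r}\varphi(\operatorname{index}(r))\le ck.
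\end{equation}
A request of index $j$ uses at most $\ell\varphi(j)$ servers. In particular, the integral service rate region contains every integer demand with $\sum_i\lambda_i\varphi(\lambda_i)\le ck$.
\end{theorem}

\begin{proof}
\emph{The code.} We may assume $\epsilon\le1$. Since $D_m=O(m^2\log m)$, we can choose $m_0\ge10$ such that
\[
\sum_{m\ge m_0}\frac{4D_m}{m^4}\le\frac\epsilon2,\qquad D_{2m}+D_{2m+1}\le\frac{T_m}2\quad\text{for all }m\ge m_0.
\]
Apply Lemma~\ref{lem:base} with $M=T_{m_0-1}/2+\sum_{m=m_0}^{2m_0-1}D_m$. This gives the base and the constants $c$ and $\ell$. Add layer $m$ for every $m\ge m_0$ with $q_m^{m+3}\le k$. There are at most $\epsilon k$ parity servers in all.

\emph{The policy.} A user request of index $j\le T_{m_0-1}/2$ goes to the base. Any other goes to the layer $m\ge m_0$ with $T_{m-1}/2<j\le T_m/2$. This layer exists. Indeed, when the request arrives, the indices $1,\dots,j$ of its object are all active, so \eqref{eq:budget} and \eqref{eq:a} give
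\[
k\ge(T_{m-1}/4)\,\varphi(T_{m-1}/4)\ge q_m^{m+3}.
\]
Layer $m$ sends its forwarded requests to layer $\lfloor m/2\rfloor$, or to the base if $\lfloor m/2\rfloor<m_0$. A forwarded request departs together with the request that created it. We check, from the top layer down, that the hypotheses of Lemmas~\ref{lem:base} and~\ref{lem:layer} always hold.

\emph{Multiplicities.} For each object, layer $m$ has at most $T_m/2$ active user requests, since their indices are distinct. It has at most $D_{2m}+D_{2m+1}\le T_m/2$ active forwarded ones. In the same way, the base has at most $M$ active requests per object.

\emph{Totals.} Give a request weight $q_m^{11}$ in layer $m$ and weight $1$ in the base. By \eqref{eq:a}, a user request of index $j$ has weight at most $\varphi(j)$. When layer $m$ forwards to another layer, we have
\[
q_{\lfloor m/2\rfloor}\le2(m/2)^{3m}\le q_m^{1/2}.
\]
So the items of a request in layer $m$, counting a parity server with weight $1$, have total weight at most $q_m^4q_m^{11/2}\le q_m^{11}$. Thus forwarding never increases weight. The descendants of a user request that lie in any one layer, or in the base, belong to a single generation and have total weight at most $\varphi(j)$. By \eqref{eq:budget}, layer $m$ has at most $ck/q_m^{11}$ active requests and the base has at most $ck$.

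\emph{Recovery sets.} Give each user request all servers held by it and by its descendants. By induction from the base upward, these servers determine its object, and their number is at most $\ell$ times its weight. Each parity server belongs to just one layer or to the base, and only the base reads systematic servers. Hence the sets of distinct active user requests are disjoint.

For the last statement, let the requests arrive with no departures.
\end{proof}

An index never exceeds the peak multiplicity. So, for all $\alpha$ at once, the same code serves asynchronously every sequence with at most $\alpha$ active requests per object and at most $ck/\varphi(\alpha)$ in total. For static demands, the skewed part can also sit on top of a nearly full background load.

\begin{corollary}\label{cor:ball}
For every $\epsilon>0$, $p>1$ and $\theta\in(0,1]$, there is $\rho>0$, independent of $k$, such that the code of Theorem~\ref{thm:main} serves every demand $\bl'+\bl$ with $\bl'\in[0,1-\theta]^k$, $\bl\ge0$ and $\|\bl\|_p\le\rho$.
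\end{corollary}

\begin{proof}
Put $\nu_i=\lceil2\lambda_i/\theta\rceil\le4\lambda_i/\theta$ if $\lambda_i>\theta/2$, and $\nu_i=0$ otherwise. For small $\rho$,
\[
\sum_i\nu_i\varphi(\nu_i)\le C_{p-1}\sum_i\nu_i^p\le C_{p-1}(4\rho/\theta)^pk\le ck,
\]
so $\bn$ is in the region. The all-ones vector $\mathbf 1$ is in it because the code is systematic. By convexity, so is $(1-\theta/2)\mathbf 1+(\theta/2)\bn$, which dominates $\bl'+\bl$.
\end{proof}

\subsection{Summary}
Layer $m$ lowers multiplicities from $T_m$ to $O(\log T_m)$. It spends $T_m^{o(1)}$ reads per request and a summable share of the redundancy. The base resolves the remaining contention for the systematic servers. The resulting code depends only on $k$ and $\epsilon$, and not on the shape of the demand.

\section{An Outer Bound Using Random Sampling}\label{sec:conv}

We use Finner's generalization of H\"older's inequality \cite{Finner}. Let $\xi_1,\dots,\xi_n$ be independent. For each $R$ in a family of subsets of $\{1,\dots,n\}$, let $f_R\ge0$ be a function of $(\xi_v)_{v\in R}$. If the weights $w_R>0$ satisfy $\sum_{R\ni v}w_R\le1$ for every $v$, then
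\begin{equation}\label{eq:finner}
\E\prod_Rf_R^{w_R}\le\prod_R(\E f_R)^{w_R}.
\end{equation}
The condition on the weights is exactly the capacity constraint of a valid allocation.

\subsection{A Bound for All Codes}

\begin{theorem}\label{thm:conv}
Every code, linear or not, has a set $I$ of at least $k/3$ objects such that every valid allocation satisfies
\begin{equation}\label{eq:percost}
\sum_R|R|\,\lambda_{i,R}\ \ge\ \frac{\lambda_i\ln^+(\lambda_i/2)}{\ln(2n/k)}\qquad\text{for all }i\in I.
\end{equation}
Consequently, every demand in its service rate region satisfies
\begin{equation}\label{eq:outer}
\sum_{i\in I}\lambda_i\ln^+(\lambda_i/2)\le n\ln(2n/k).
\end{equation}
For fixed $\rho>0$, no family of codes with $n=O(k)$ serves all demands with $\|\bl\|_1\le\rho$ as $k\to\infty$.
\end{theorem}

\begin{proof}
Let $B$ contain each server independently with probability $u=k/(2n)$. Let $\pi_i$ be the probability that $B$ is not a recovery set for $i$. The contents of $B$ take at most $|\Sigma|^{|B|}$ values, so they determine at most $|B|$ objects. Hence $\sum_i\pi_i\ge k-un=k/2$. The set $I=\{i:\pi_i\ge1/4\}$ then satisfies $|I|+(k-|I|)/4\ge k/2$, which means $|I|\ge k/3$.

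Fix $i\in I$ with $\lambda_i>0$, and let $r_i=\sum_R|R|\lambda_{i,R}/\lambda_i$. Apply \eqref{eq:finner} to the sets with $\lambda_{i,R}>0$, taking $w_R=\lambda_{i,R}$ and letting $f_R$ be the indicator of $R\not\subseteq B$. Together with Jensen's inequality, this gives
\[
\frac14\le\pi_i\le\prod_R\big(1-u^{|R|}\big)^{\lambda_{i,R}}
\le\exp\Big(-\sum_R\lambda_{i,R}u^{|R|}\Big)\le\exp(-\lambda_iu^{r_i}).
\]
Thus $\lambda_iu^{r_i}\le\ln4<2$, which yields \eqref{eq:percost}. The total load $\sum_i\lambda_ir_i$ is at most $n$, which yields \eqref{eq:outer}. For the last statement, put the whole demand $\rho k$ on one object of $I$.
\end{proof}

\begin{remark}
In the asynchronous part of Theorem~\ref{thm:main}, indices cannot be replaced by current multiplicities. Take any code with $n=O(k)$ and any policy. An adversary issues $\alpha=\lfloor\sqrt k\rfloor$ requests for an object of $I$. By \eqref{eq:percost}, one of them gets a recovery set of size $\Omega(\log k)$. The adversary keeps that request, ends the others, and moves to another object of $I$. The servers run out after $O(k/\log k)$ rounds. Yet the current multiplicities always satisfy $\sum_i\lambda_i\varphi(\lambda_i)=o(k)$.
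\end{remark}

\subsection{Summary}
In any code of constant rate, a third of the objects need $\Omega(\log\lambda_i)$ reads per request on average when their rate $\lambda_i$ is large. Theorem~\ref{thm:main} attains $\lambda_i^{o(1)}$ reads for all objects.

\section{Zipf and Random Demands}\label{sec:apps}

\subsection{Demands of Arbitrary Volume}
The radius $\rho$ in Corollary~\ref{cor:ball} is small. For heavier demands, small Simplex codes can carry most of the traffic while the layered code carries the rest.

\begin{theorem}\label{thm:two}
For every $p>1$, $K\ge1$ and $\epsilon>0$ there is $C$ with the following property. For all $k$ and $\Lambda>0$, some binary linear code with $n\le(2+\epsilon)\Lambda+Ck$ serves every demand with $\sum_i\lambda_i\le\Lambda$ and $\|\bl\|_p\le K\Lambda/k$.
\end{theorem}

\begin{proof}
Let $L=\Lambda/k$, fix a small $\eta>0$, and put $b=\lceil2/\eta^2\rceil$. Form $k$ blocks, each a list of $b$ independent uniformly random objects. The probability that some set of at least $\eta k$ objects is missed by at least $\eta k$ blocks is at most $4^ke^{-\eta^2bk}<1$. Fix blocks for which this does not happen.

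On each block, store $\lceil L/((1-\eta)2^{b-1})\rceil$ copies of the Simplex code. Repeated objects in a list do not affect its recovery identities. Each block then serves any demand on its objects of total rate at most $L/(1-\eta)$. The blocks use at most $2\Lambda/(1-\eta)+2^bk$ servers.

Send as much of $\bl$ as possible from objects to blocks that contain them, and let $\bn\le\bl$ be the remainder. Write $N(A)$ for the set of blocks that meet a set $A$ of objects. By the max-flow min-cut theorem,
\[
\sum_i\nu_i=\max_A\Big(\sum_{i\in A}\lambda_i-\frac{L\,|N(A)|}{1-\eta}\Big).
\]
If $|A|\ge\eta k$, the expression in parentheses is at most zero. Otherwise H\"older's inequality bounds it by $k\eta^{1-1/p}KL$. Define $p'>1$ by $2/p'=1+1/p$. Using H\"older's inequality again,
\[
\|\bn\|_{p'}\le\sqrt{\|\bn\|_1\|\bn\|_p}\le\eta'L,\qquad\text{where }\eta'=K\eta^{(1-1/p)/2}.
\]
Corollary~\ref{cor:ball} gives a code on at most $2k$ servers that serves the $p'$-ball of some radius $\rho=\rho(p)$. So $\lceil\eta'L/\rho\rceil$ copies of it serve $\bn$, on at most $2\eta'\Lambda/\rho+2k$ servers. Finally, choose $\eta$ so that $2/(1-\eta)+2\eta'/\rho\le2+\epsilon$.
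\end{proof}

\subsection{The Zipf Threshold}
A Zipf demand with exponent $s\ge0$ and total rate $\Lambda$ gives the object of rank $j$ the rate $\Lambda j^{-s}/Z$, where $Z=\sum_{j=1}^kj^{-s}$. Let $n_s(k,\Lambda)$ be the least number of servers of a code that serves this demand under every ranking of the objects.

\begin{theorem}\label{thm:zipf}
\leavevmode
\begin{enumerate}
\item Let $0\le s<1$ and $\epsilon>0$. There is $C=C(s,\epsilon)$ such that $n_s(k,\Lambda)\le(2+\epsilon)\Lambda+Ck$ for all $k$ and $\Lambda$. Moreover, $n_s(k,\Lambda)\le(1+\epsilon)k$ when $\Lambda\le k/C$. Replication needs at least $(1-s)\Lambda k^s$ servers.
\item Let $s\ge1$ and $k\ge9$. Then $n=n_s(k,\Lambda)$ satisfies $\Lambda\le13\,n\ln(2n/k)/\ln k$.
\item For every $\epsilon>0$, if $s<1$ is close enough to $1$ and $k$ is large enough in terms of $s$ and $\epsilon$, then $n_s(k,\Lambda)\ge(2-\epsilon)\Lambda$ for all $\Lambda$.
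\end{enumerate}
\end{theorem}

\begin{proof}
1) Choose $p>1$ with $sp<1$. Since $Z\ge k^{1-s}$,
\[
\|\bl\|_p^p\le\Big(\frac\Lambda k\Big)^p\frac1k\sum_{j=1}^k\Big(\frac kj\Big)^{sp}\le\frac{(\Lambda/k)^p}{1-sp}.
\]
Now apply Theorem~\ref{thm:two} and Corollary~\ref{cor:ball}. Under replication, every object needs at least $\Lambda/Z\ge(1-s)\Lambda k^{s-1}$ copies.

2) Give the top $h=\lfloor\sqrt k\rfloor\le k/3$ ranks to objects in the set $I$ of Theorem~\ref{thm:conv}, and let $\Lambda'$ be their total rate. For $s=1$ we have $\Lambda'/\Lambda\ge\ln(h+1)/(1+\ln k)\ge1/3$, and this share increases with $s$. Suppose $\Lambda\ge6k^{3/4}$. By \eqref{eq:outer} and the convexity of $x\ln(x/2)$,
\[
n\ln(2n/k)\ge\Lambda'\ln\frac{\Lambda'}{2h}\ge\frac{\Lambda}{12}\ln k.
\]
If $\Lambda<6k^{3/4}$, the claim follows from $n\ge k$ and $6k^{3/4}\ln k\le(24/e)k\le13k\ln2$.

3) Fix $\theta\in(0,1)$ and let $h=\lceil\theta k\rceil$. A single server determines at most one object. So some set $H$ of $h$ objects has at most $hn/k$ recovery sets of size one in total. Give these objects the top ranks, with total rate $\Lambda'$. All but $hn/k$ of this rate uses at least two servers, and hence $n\ge\Lambda+\Lambda'-hn/k$. As $k\to\infty$ we have $\Lambda'/\Lambda\to\theta^{1-s}$, so
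\[
\frac n\Lambda\ge\frac{1+\theta^{1-s}}{1+\theta}-o(1).
\]
Take $\theta$ small and then $s$ close to $1$.
\end{proof}

Consider the best throughput per server, $\Lambda/n$, that can be kept as $k\to\infty$ with $n/k$ bounded by an arbitrary constant. Its supremum is at least $1/2$ for every $s<1$. It tends to $1/2$ as $s\uparrow1$, and it is $0$ for every $s\ge1$. For replication it is $0$ for every $s>0$.

\subsection{Coverage and Service Cost}
It was conjectured informally in \cite{SRR} that, for imbalanced demands, coding raises coverage at little extra service cost. We prove a precise version for independent demands.

\begin{theorem}\label{thm:cover}
Let $\lambda_1,\dots,\lambda_k$ be independent copies of a fixed random variable $X\ge0$ with $\E X>0$, and let $k\to\infty$.
\begin{enumerate}
\item Suppose $\E[X\varphi(X)]<\infty$, which holds if $\E X^p<\infty$ for some $p>1$. For every $\epsilon>0$, there are binary linear codes with $n=O(k)$ that, with probability tending to $1$, serve $\bl$ at service cost at most $1+\epsilon$.
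\item If $\E[X\ln^+X]=\infty$, the coverage of every family of codes with $n=O(k)$ tends to $0$.
\item If $X$ is unbounded, the coverage of replication with $n=O(k)$ tends to $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Take the code of Theorem~\ref{thm:main} on at most $2k$ servers, with its constants $c$ and $\ell$. For an integer $g\ge2$, store $g$ copies of it and $g$ further replicas of each object. The replicas serve all objects with $\lambda_i\le g$.

For the remaining objects put $\nu_i=\lceil\lambda_i/g\rceil\le2\lambda_i/g$, and set $\nu_i=0$ elsewhere. Let $Y=\sum_{i:\lambda_i>g}\lambda_i\varphi(\lambda_i)$, so that $\sum_i\nu_i\varphi(\nu_i)\le2Y/g$. If $Y\le ck$, each of the $g$ copies serves $\bn$, and their combined load is at most $2\ell Y$. By the law of large numbers, $Y/k$ converges to $\E[X\varphi(X);X>g]$, which is arbitrarily small for large $g$. So for a suitable constant $g$, both $Y\le ck$ and $2\ell Y\le\epsilon\sum_i\lambda_i$ hold with probability tending to $1$.

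2) The set $I$ depends only on the code. By the law of large numbers, the left side of \eqref{eq:outer} divided by $k$ tends to infinity in probability. The right side is $O(k)$.

3) At least $k/2$ objects have at most $2n/k=O(1)$ replicas. Each of them is overloaded independently, with probability bounded away from zero.
\end{proof}

In particular, Pareto demands can be covered by $O(k)$ servers exactly when their mean is finite.

\subsection{Blocking under Poisson Arrivals}
Let the requests for the objects arrive as independent Poisson processes of rates $\lambda_i$. Their holding times are i.i.d.\ with mean one and are independent of the arrivals. The system starts empty. A request is \emph{blocked} if it does not get a recovery set on arrival.

\begin{theorem}\label{thm:block}
For every $\epsilon>0$ and $p>1$ there is $\rho>0$ such that the code of Theorem~\ref{thm:main} has a policy with the following property. Whenever $\|\bl\|_p\le\rho$, a request for any object, arriving at any given time, is blocked with probability $O(k^{1/p-1})$. The implied constant depends only on $\epsilon$ and $p$.
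\end{theorem}

\begin{proof}
Accept a request if and only if \eqref{eq:budget} continues to hold, and serve the accepted requests by Theorem~\ref{thm:main}. Compare this with an infinite-server system that has the same input. For each request, let $J$ be one plus the number of requests for its object that are present in that system when it arrives. Its index is at most $J$. Fix a time $\tau$, and let $Y_i$ be the sum of $\varphi(J)$ over the requests for object $i$ present in that system at $\tau$. The $Y_i$ are independent, and their sum bounds the left side of \eqref{eq:budget}.

At any fixed time, the number of requests for $i$ in the infinite-server system is Poisson with mean at most $\lambda_i$. Let $P_i$ be Poisson with mean $\lambda_i$. By the Mecke formula \cite[Ch.~4]{LP}, the expectation of a sum over points, or over pairs of points, of a Poisson process is obtained by adding those points to the process and integrating against the intensity. With the Cauchy--Schwarz inequality, this gives
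\[
\E Y_i\le\lambda_i\,\E\varphi(1+P_i),\qquad
\E Y_i^2\le(\lambda_i+\lambda_i^2)\,\E\big[\varphi(2+P_i)^2\big].
\]
Let $\delta=\min(1,p-1)$ and $\rho\le1$. Jensen's inequality gives $\E[\varphi(2+P_i)^2]\le C(1+\lambda_i^\delta)$ for some $C=C(p)$. We also have $\sum_i\lambda_i(1+\lambda_i^\delta)\le2\rho k$ and $\lambda_i\le k^{1/p}$. Hence $\sum_iY_i$ has mean at most $2C\rho k$ and variance $O(k^{1+1/p})$.

Choose $\rho\le c/(8C)$. By Chebyshev's inequality, $\Pr[\sum_iY_i>ck/2]=O(k^{1/p-1})$. A Poisson arrival at $\tau$ sees this same distribution. By Markov's inequality, its own term $\varphi(J)$ exceeds $ck/2$ with probability $O(k^{1/p-2})$. It is blocked only if one of these two events occurs.
\end{proof}

By contrast, replication on $O(k)$ servers has a stationary blocking probability bounded away from zero, even when all $\lambda_i$ equal $\rho$. Half of the objects then form loss systems with a bounded number of servers.

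\subsection{Summary}
For Zipf and Pareto demands, the inner and outer bounds give the same threshold. The codes in Theorems~\ref{thm:two} and~\ref{thm:cover} are hybrids, as advocated in \cite{SRR}: a simple scheme carries the bulk of the demand, and the layered code carries the tail.

\section{Open Problems}\label{sec:open}

\subsection{Performance Analysis Problems}
For a fixed $0<s<1$, we have not determined the best coefficient of $\Lambda$ in Theorem~\ref{thm:zipf}. We show only that it lies between $1$ and $2$ and tends to $2$ as $s\uparrow1$. It is also open whether a memoryless policy, with no reservations, can achieve the vanishing blocking probability of Theorem~\ref{thm:block}.

\subsection{Coding Theory Problems}
A gap remains between $\ln x$ and $\varphi(x)$. Theorem~\ref{thm:main} gives every object $\lfloor ck/\varphi(k)\rfloor$ disjoint recovery sets at constant rate. Finding the best $\varphi$ is therefore tied to the open question of how few queries a constant-rate smooth code can have \cite{KT,KMRS}. It would also be useful to have explicit partitions and constants of practical size.

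\section{Concluding Remarks}
The advantage of coding over replication grows with the size of the system. With a linear number of servers and an unknown ranking, replication can serve only bounded demands. Coding can serve all demands with a bounded $p$-th moment, for any $p>1$, and no code can do so for $p=1$. For Zipf's law, this places the boundary exactly at exponent one.

\begin{thebibliography}{99}
\bibitem{SRR} M. Aktaş, G. Joshi, S. Kadhe, F. Kazemi, and E. Soljanin, ``Service rate region: A new aspect of coded distributed system design,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021; arXiv:2009.01598.
\bibitem{KT} J. Katz and L. Trevisan, ``On the efficiency of local decoding procedures for error-correcting codes,'' in \emph{Proc. STOC}, 2000.
\bibitem{polytope} G. N. Alfarano, A. B. Kılıç, A. Ravagnani, and E. Soljanin, ``The service rate region polytope,'' arXiv:2303.04021.
\bibitem{LySoljanin} H. Ly and E. Soljanin, ``Maximal achievable service rates of codes and connections to combinatorial designs,'' arXiv:2506.16983.
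\bibitem{oval} A. Di Giusto, A. Ravagnani, and E. Soljanin, ``The oval strikes back,'' arXiv:2601.16628.
\bibitem{KKSS} F. Kazemi, S. Kurz, E. Soljanin, and A. Sprintson, ``Efficient storage schemes for desired service rate regions,'' arXiv:2010.12614.
\bibitem{KRS} A. B. Kılıç, A. Ravagnani, and E. Soljanin, ``On the parameters of codes for data access,'' arXiv:2407.01229.
\bibitem{LR} J. Lember and A.-E. Riet, ``Equal requests are asymptotically hardest for data recovery,'' arXiv:2405.02107.
\bibitem{AS} M. Aktaş and E. Soljanin, ``Controlling data access load in distributed systems,'' arXiv:2312.10360.
\bibitem{RMK} K. S. Reddy, S. Moharir, and N. Karamchandani, ``Resource pooling in large-scale content delivery systems,'' arXiv:1802.03287.
\bibitem{Breslau} L. Breslau, P. Cao, L. Fan, G. Phillips, and S. Shenker, ``Web caching and Zipf-like distributions: Evidence and implications,'' in \emph{Proc. INFOCOM}, 1999.
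\bibitem{IKOS} Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai, ``Batch codes and their applications,'' in \emph{Proc. STOC}, 2004.
\bibitem{DGRS} A. G. Dimakis, A. Gál, A. S. Rawat, and Z. Song, ``Batch codes through dense graphs without short cycles,'' arXiv:1410.2920.
\bibitem{KSY} S. Kopparty, S. Saraf, and S. Yekhanin, ``High-rate codes with sublinear-time decoding,'' \emph{J. ACM}, vol.~61, 2014.
\bibitem{AY} H. Asi and E. Yaakobi, ``Nearly optimal constructions of PIR and batch codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
\bibitem{RST} A.-E. Riet, V. Skachek, and E. K. Thomas, ``Batch codes for asynchronous recovery of data,'' arXiv:1806.00592.
\bibitem{DHRST} B. Düzgün, H. D. L. Hollmann, A.-E. Riet, V. Skachek, and V. Taranchuk, ``Recovery models for linear batch codes,'' arXiv:2605.09748.
\bibitem{KMRS} S. Kopparty, O. Meir, N. Ron-Zewi, and S. Saraf, ``High-rate locally correctable and locally testable codes with sub-polynomial query complexity,'' \emph{J. ACM}, vol.~64, 2017.
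\bibitem{FFP} P. Feldman, J. Friedman, and N. Pippenger, ``Wide-sense nonblocking networks,'' \emph{SIAM J. Discrete Math.}, vol.~1, 1988.
\bibitem{ALM} S. Arora, F. T. Leighton, and B. M. Maggs, ``On-line algorithms for path selection in a nonblocking network,'' \emph{SIAM J. Comput.}, vol.~25, 1996.
\bibitem{DKSS} Z. Dvir, S. Kopparty, S. Saraf, and M. Sudan, ``Extensions to the method of multiplicities, with applications to Kakeya sets and mergers,'' \emph{SIAM J. Comput.}, vol.~42, 2013.
\bibitem{Finner} H. Finner, ``A generalization of H\"older's inequality and some probability inequalities,'' \emph{Ann. Probab.}, vol.~20, 1992.
\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\end{thebibliography}

\end{document}
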